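# Error growth in the CMV–based eigensolver for companion matrices, and a stable splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CMV–based QR iteration of Bevilacqua, Del Corso and Gemignani stores a permuted companion matrix as a band and four vectors. We show that it performs coordinate descent on a hidden energy. For every polynomial of degree $n\ge 11$ that has nonzero constant term and is not a binomial, the exact data form a saddle point. Along periodic shift sequences satisfying a mild condition, almost every perturbation of one of the vectors is then amplified exponentially, to first order. When the four vectors are divided between two triangular factors the saddle becomes a minimum, and we obtain an iteration that is backward stable for all shifts.

## 1. Introduction

Fast QR methods for polynomial rootfinding have developed along two lines. The first stores the iterates as products of plane rotations. It has produced provably stable algorithms for companion matrices, with the optimal backward error $\|\delta p\|\lesssim u\|p\|$ [1, 2], and for unitary plus low rank matrices [3, 5]. The second stores a few vectors that are carried along by the similarity transformations. This is simpler, and for perturbed Hermitian matrices it is known to be stable [10, 14].

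For companion matrices the second line starts with [6]. In [4] the matrix is permuted into CMV–like form, after which every iterate is described by a band and four vectors. On the basis of experiments and of the Hermitian theory, [4] expects a backward error of order $n^3u$ times the size of these generators. We know of no error analysis of that algorithm.

The representation in [4] is redundant, and a small perturbation makes the band and the vectors inconsistent. We ask whether later steps forget such an inconsistency or amplify it.

The answer comes from an exact identity. Each step, applied to consistent or inconsistent data, decreases
$$\Phi(B,R)=\|B-R\|_F^2-\log|\det B|^2,$$
where $B$ is the represented matrix and $R$ is the rank–two matrix formed from the vectors. Consistent data are critical points of $\Phi$. For $n\ge11$ and a non-binomial $p$ with $p(0)\ne0$, we prove that every admissible cycle of shifts has exactly $2n-3$ or $2n-1$ exponentially growing error modes. For almost all polynomials and cycles of length $n$, the growth reaches the coefficients of the characteristic polynomial. For $\lambda^n-c$, $0<c<1$, with Wilkinson's shift, the error is multiplied by $c^{-2}$ every $n$ steps.

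These are first-order statements about one perturbation followed by exact steps without deflation. They exclude a shift-independent error bound that is polynomial in the number of steps. They do not assert that a typical run with deflations fails.

The energy also indicates a remedy. We write the matrix as $T_2^{-1}T_1U$, with two vectors for each triangular factor, so that the data of each factor minimize their energy. The resulting iteration has the accuracy $\|\delta p\|\lesssim u\|p\|$ of [1], however small $p(0)\neq0$ is.

Some ideas are borrowed. Errors in redundant recursions were studied as a dynamical system by Slock [15] for least squares filters, and an unstable generator-based linear solver is identified in [9]. Our inertia argument follows the Ostrowski–Reich theory of Gauss–Seidel iteration [13]. Trace minus log-determinant is a familiar potential [7], and Lemma 3.3 is in the spirit of [11]. Step 4 of our procedure adapts the correction of Serkh and Rokhlin [14].

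Section 2 recalls the algorithm, Section 3 analyzes its error propagation, and Section 4 presents the stable variant. Section 5 lists what remains open.

## 2. Preliminaries

Let $p(\lambda)=\lambda^n+p_{n-1}\lambda^{n-1}+\dots+p_0$ with $p_0\neq0$, and let $\|p\|$ be the Euclidean norm of its $n+1$ coefficients. We call $p$ a binomial if $p=\lambda^n+p_0$. Let $C$ be the companion matrix with first row $-(p_{n-1},\dots,p_0)$ and ones on the subdiagonal. Listing its rows and columns in the order $1,2,n,3,n-1,\dots$ gives the matrix of [4],
$$A=U-zw^H,\qquad z=e_1,$$
where $U$ is the permutation matrix of an $n$-cycle. Put $f=Uw$, $g=U^Hz=e_3$ and $\sigma=1-g^Hw=-\bar p_0$. The Sherman–Morrison formula and a direct expansion give
$$A-A^{-H}=R:=-\sigma^{-1}fg^H-zw^H,\qquad A^HA-I=ww^H-wg^H-gw^H.\tag{2.1}$$
The vectors $g,w$ are independent unless $p$ is a binomial.

Let $V_k=\operatorname{span}(e_1,\dots,e_k)$, with $V_k=0$ for $k\le0$ and $V_k=\mathbb C^n$ for $k\ge n$. Let $\mathcal S$ be the set of invertible matrices $B$ such that
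$$BV_{2j-1}\subseteq V_{2j},\qquad B^{-1}V_{2j}\subseteq V_{2j+1}\qquad(j\ge1).$$
Inspection shows that $A\in\mathcal S$. Since $z$ is a cyclic vector of $A$, induction and a dimension count give
$$V_{2j}=\operatorname{span}\{A^iz:1-j\le i\le j\},\qquad 2j\le n.\tag{2.2}$$

Let $\Pi$ keep the entries $(i,j)$ with $\lceil j/2\rceil\ge\lceil i/2\rceil+2$ and annihilate the others. These are the entries that [4] reads from the four vectors. We have $\Pi X=0$ if and only if $X^HV_{2j}\subseteq V_{2j+2}$ for all $j$.

A *state* is a pair $(A_s,R_s)$ with $A_s\in\mathcal S$ and $\Pi(A_s-R_s)=0$. The procedure Fast_QR of [4] computes the unitary factor $Q_s$ of $A_{s-1}-\rho_sI$, rotates the vectors, and retains only the band of the rotated matrix. Thus
$$R_s=Q_s^HR_{s-1}Q_s,\quad \Delta_s=\Pi(Q_s^HA_{s-1}Q_s-R_s),\quad A_s=Q_s^HA_{s-1}Q_s-\Delta_s.\tag{2.3}$$
Shifts are assumed not to be eigenvalues. The next lemma shows that (2.3) maps states to states, and that $\Delta_s=0$ for all $s$ when the initial state is $(A,R)$.

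**Lemma 2.1.** *The set $\mathcal S$ is invariant under QR steps. If $B\in\mathcal S$ and $\Delta=\Pi\Delta$, then*
$$\Pi(B^{-H})=0,\quad \Pi(B^{-H}\Delta^HB^{-H})=0,\quad B-\Delta\in\mathcal S,\quad \det(B-\Delta)=\det B.$$

*Proof.* A QR step is a similarity by an upper triangular matrix. Multiplication on either side by an invertible upper triangular matrix preserves $\mathcal S$. The first identity follows from $B^{-1}V_{2j}\subseteq V_{2j+1}$. Since $\Delta V_{2j}\subseteq V_{2j-4}$, we have $B^{-1}\Delta V_{2j}\subseteq V_{2j-3}$. This gives the second identity and shows that $B^{-1}\Delta$ is strictly upper triangular. Finally, $B-\Delta=B(I-B^{-1}\Delta)$. ∎

We shall use the inertia theorem for the Stein equation [12, Chapter 13].

**Theorem 2.2.** *Let $q$ be a nondegenerate real quadratic form with $\nu$ negative squares. If a linear map $M$ satisfies $q(Mx)<q(x)$ for all $x\ne0$, then $M$ has no eigenvalue of modulus one and exactly $\nu$ eigenvalues of larger modulus, counted with multiplicity.*

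## 3. Error Propagation under the QR iteration

We regard $\mathbb C^{n\times n}$ as a real space with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^HY$.

**Theorem 3.1.** *For every initial state and all shifts,*
$$\Phi(A_s,R_s)=\Phi(A_{s-1},R_{s-1})-\|\Delta_s\|_F^2 .$$

*Proof.* A simultaneous unitary similarity does not change $\Phi$. Subtracting $\Delta_s$ annihilates the entries of $Q_s^HA_{s-1}Q_s-R_s$ selected by $\Pi$, and by Lemma 2.1 it preserves the determinant. ∎

The gradient of $\Phi(\cdot,R)$ at $B$ is $2(B-B^{-H}-R)$. By (2.1), $A$ is a critical point. The Hessian there is $2\mathcal H$, where
$$\mathcal HE=E+A^{-H}E^HA^{-H}.$$
Let $\tau_1\ge\dots\ge\tau_n$ be the singular values of $A$. In the bases of left and right singular vectors, $\mathcal H$ acts by
$$x_{ij}\mapsto x_{ij}+\bar x_{ji}/(\tau_i\tau_j).$$
Its eigenvalues are therefore $1\pm1/(\tau_i\tau_j)$, each twice when $i<j$ and once when $i=j$.

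If $p$ is not a binomial, (2.1) gives $\tau_1>1=\tau_2=\dots=\tau_{n-1}>\tau_n$, and $\tau_1\tau_n=|p_0|$. Hence $A$ is a saddle point, and the number of negative eigenvalues of $\mathcal H$ is
$$\nu=\begin{cases}2n-1,&|p_0|<1,\\ 2n-3,&|p_0|\ge1.\end{cases}\tag{3.1}$$

Now replace $f$ by $f+\varepsilon\sigma y$, with $\varepsilon$ real and $y\in\mathbb C^n$. This changes $R$ into $R-\varepsilon yg^H$. Since $g=e_3$, we have $\Pi(yg^H)=0$, so *the represented matrix is still exactly $A$*.

Let $A_s(\varepsilon)$ be the resulting iterates and $Z_s(\varepsilon)=Q_1\cdots Q_s$. The shifts may depend on $\varepsilon$, provided they tend to limits $\rho_s$ that are not roots of $p$. Put
$$Z_s=Z_s(0),\qquad \pi_s(\lambda)=\prod_{i\le s}(\lambda-\rho_i),\qquad \Pi_sX=Z_s\,\Pi(Z_s^HXZ_s)\,Z_s^H .$$
The orthogonal projection $\Pi_s$ depends only on the spaces $Z_sV_{2j}=\pi_s(A)V_{2j}$.

**Lemma 3.2.** *We have $Z_s(\varepsilon)A_s(\varepsilon)Z_s(\varepsilon)^H=A+\varepsilon E_s+o(\varepsilon)$, where $E_0=0$ and*
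$$E_s=E_{s-1}-\Pi_sD_{s-1},\qquad D_s:=yg^H+\mathcal HE_s.\tag{3.2}$$
*In particular $D_s=(I-\mathcal H\Pi_s)D_{s-1}$. Moreover $\Pi_s\mathcal H\Pi_s=\Pi_s$ and $\Pi_sA^{-H}=0$.*

*Proof.* Call the left-hand side $B_s$, and define $\Pi_s^\varepsilon$ from $Z_s(\varepsilon)$. By Lemma 2.1, $\Pi_s^\varepsilon(B_{s-1}^{-H})=0$. So (2.3) reads
$$B_s=B_{s-1}-\Pi_s^\varepsilon\big(B_{s-1}-B_{s-1}^{-H}-R+\varepsilon yg^H\big).$$
By induction the argument of $\Pi^\varepsilon_s$ is $\varepsilon D_{s-1}+o(\varepsilon)$, and $\Pi_s^\varepsilon\to\Pi_s$. The last two identities are Lemma 2.1 for $Z_s^HAZ_s$. ∎

Thus the backward error $E_s$ evolves by a block Gauss–Seidel iteration for the indefinite operator $\mathcal H$.

Call $\rho_1,\dots,\rho_L$ a *cycle* if $\pi_L(A)=cI$ with $c\ne0$, and an *admissible* cycle if also $\pi_L(0)\pi_L'(0)\neq0$. Admissibility means that the shifts are nonzero and $\sum1/\rho_s\ne0$.

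Every $p$ has admissible cycles, for instance the roots of $\lambda p+c$ for any $c\neq0$. If $p_1\ne0$, the roots of $p+c$ are admissible for $c\ne0,-p_0$. For small $c$ these are nearly perfect shifts.

When a cycle is repeated, $\Pi_{s+L}=\Pi_s$ and
$$D_{\ell L}=\mathcal M^\ell D_0,\qquad \mathcal M=(I-\mathcal H\Pi_L)\cdots(I-\mathcal H\Pi_1).$$
The following lemma shows that an admissible cycle detects essentially every inconsistency.

**Lemma 3.3.** *Let $n\ge11$ and let the cycle be admissible. If $D\in\operatorname{range}\mathcal H$ and $\Pi_sD=0$ for all $s$, then $D$ is a real multiple of $A^{-H}$.*

*Proof.* Identify $\mathbb C^n$ with $\mathbb C[\lambda]/(p)$ through $h\mapsto h(A)z$. Extend $\rho_s$ periodically, and extend $\pi_s$ to $s\in\mathbb Z$ by $\pi_{s+L}=c\pi_s$. The elements $v_{j,s}=\lambda^{-j}\pi_s$ are units of this ring. Put $G=D^HA$, and let $\mathcal P_d$ denote the polynomials of degree at most $d$. By (2.2), the hypothesis gives
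$$G(\mathcal P_{2j-1}v_{j,s})\subseteq\mathcal P_{2j+1}v_{j,s},\qquad 1\le j\le4,\quad s\in\mathbb Z .$$

For $0\le r\le2j-1$ we have $v_{j,s}\in\mathcal P_{2j-1}v_{j,s-r}$. Hence $Gv_{j,s}=h_rv_{j,s-r}$ with $\deg h_r\le2j+1$. Consecutive representations give
$$h_r\equiv(\lambda-\rho_{s-r+1})h_{r-1}\pmod p.$$
Both sides have degree at most $10<n$, so they are equal. It follows that $\deg h_0\le2$. We may therefore write
$$Gv_{j,s}=b_{j,s}v_{j,s},\qquad b_{j,s}=\alpha_{j,s}+\beta_{j,s}\lambda+\gamma_{j,s}\lambda^2,$$
with coefficients that are $L$-periodic in $s$.

Applying $G$ to $v_{j,s}=v_{j-1,s-1}-\rho_sv_{j,s-1}$ yields the polynomial identity
$$\rho_s(b_{j,s}-b_{j,s-1})=\lambda\,(b_{j,s}-b_{j-1,s-1}),\qquad j=2,3,4.$$
The constant terms show that $\alpha_{j,s}$ is independent of $s$ for $j=2,3,4$. For $j=3,4$ the linear terms then give $\beta_{j,s}-\beta_{j,s-1}=\kappa_j/\rho_s$ with $\kappa_j$ constant. Summing over a period gives $\kappa_j=0$. The same argument for the quadratic terms shows that $\gamma_{4,s}$ is independent of $s$. Since $v_{4,0},\dots,v_{4,n-1}$ form a basis, $G=b(A)$ with $\deg b\le2$.

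Now let $x$ be orthogonal to $g$, $w$ and $U^Hw$. Then $A^HAx=x$, so $iAxx^H\in\ker\mathcal H$. Also $b(A)x=b(U)x$. As $D$ is orthogonal to $\ker\mathcal H$, we obtain
$$\operatorname{Im}x^Hb(U)x=0.$$
The Hermitian matrix $(b(U)-b(U)^H)/2i$ thus vanishes as a form on a subspace of codimension at most 3, so its rank is at most 6. Its eigenvalues are the values of $\operatorname{Im}b$ at the $n$th roots of unity. A trigonometric polynomial of degree at most 2 with $n-6\ge5$ zeros vanishes identically. Hence $b$ is a real constant. ∎

**Theorem 3.4.** *Let $n\ge11$, let $p$ not be a binomial, and repeat any admissible cycle.*

*(i) The map $\mathcal M$ has exactly $\nu$ eigenvalues of modulus greater than one, with $\nu$ as in (3.1).*

*(ii) There are $\gamma>1$ and a real subspace $\mathcal Y\subset\mathbb C^n$ of real dimension at most 4 such that, for every $y\notin\mathcal Y$, we have $\|E_{\ell L}\|_F\ge\gamma^\ell$ for all large $\ell$. No nonzero vector orthogonal to both $z$ and $f$ lies in $\mathcal Y$.*

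*Proof.* On $\mathcal R=\operatorname{range}\mathcal H$ define $q(D)=\langle D,E\rangle$, where $\mathcal HE=D$. This form is nondegenerate and has $\nu$ negative squares. From $\Pi_s\mathcal H\Pi_s=\Pi_s$ we get
$$q(D-\mathcal H\Pi_sD)=q(D)-\|\Pi_sD\|_F^2.\tag{3.3}$$

In the singular bases $A^{-H}$ is real diagonal, so $A^{-H}\in\mathcal R$ and $q(A^{-H})>0$. It is fixed by every step. Its $q$-orthogonal complement $\mathcal R_0$ in $\mathcal R$ is invariant, because $\langle A^{-H},\Pi_sD\rangle=0$.

By (3.3), $q(\mathcal MD)\le q(D)$, and equality forces $\Pi_sD=0$ for all $s$. By Lemma 3.3 the inequality is strict on $\mathcal R_0\setminus\{0\}$. Theorem 2.2 applies on $\mathcal R_0$, and $\mathcal M$ induces the identity modulo $\mathcal R$. This proves (i).

Let $\mathcal Y$ consist of those $y$ for which $yg^H$ has no component in the unstable invariant subspace of $\mathcal M$. For $y\notin\mathcal Y$ the sequence $D_{\ell L}$ grows exponentially, and so does $E_{\ell L}$ by (3.2). It remains to prove the last assertion of (ii), which implies the dimension bound.

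Let $y\ne0$ be orthogonal to $z$ and $f$. Then $x=U^Hy$ is orthogonal to $g$ and $w$, and $y=Ax=A^{-H}x$. Choose $h$ with $g^Hh=w^Hh=-1$. By (2.1), $A^HAh=h+g$. Consequently
$$E=y(h+g)^H-Ahx^H\quad\text{satisfies}\quad\mathcal HE=yg^H.$$
Since $g^H(h+g)=0$ and $x^Hg=0$, we find $q(yg^H)=0$.

Write $yg^H=D'+tA^{-H}$ with $D'\in\mathcal R_0$ and $t$ real. Then $q(D')\le0$, and $D'\ne0$ because $yg^H$ has rank one. If $y\in\mathcal Y$, then $\mathcal M^\ell D'\to0$. This is impossible, since $q(\mathcal M^\ell D')\le q(\mathcal MD')<0$ for $\ell\ge1$. ∎

We next show that the eigenvalues are affected. Let $\dot p_s$ be the derivative of $\det(\lambda I-A_s(\varepsilon))$ at $\varepsilon=0$. Let $\xi_i$, $i\in\mathbb Z/n$, be the coordinate vector of $A$ corresponding to index $i$ of $C$. Thus $z=\xi_1$ and $g=\xi_0$.

**Theorem 3.5.** *Let $n\ge11$, $p=\lambda^n-c$ with $0<c<1$, and $y=t\xi_r$ with $t\in\mathbb C$ and $r\in\{4,5\}$. With zero shifts, or with Wilkinson's shifts,*
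$$\dot p_{\ell n}(\lambda)=(1+c^{-2}+\dots+c^{-2\ell+2})\,\big(t\lambda^{r-1}-\bar t\,c^{-1}\lambda^{n-r+1}\big).$$

*Proof.* Here $A\xi_0=c\xi_1$, and $A\xi_i=\xi_{i+1}$ otherwise. With zero shifts the exact iterates are weighted $n$-cycles, whose $2\times2$ principal submatrices are nilpotent. By induction, Wilkinson's shifts tend to zero with $\varepsilon$. So Lemma 3.2 applies with $\rho_s=0$ in both cases.

By (2.2), $Z_sV_{2j}$ is spanned by $\xi_{s+2-j},\dots,\xi_{s+1+j}$. Hence $\Pi_s$ fixes $\xi_i\xi_j^H$ when
$$\operatorname{dist}(j,s+\tfrac32)\ge\operatorname{dist}(i,s+\tfrac32)+2\quad\text{in }\mathbb R/n\mathbb Z,$$
and annihilates it otherwise.

Put $F_1=\xi_r\xi_0^H$ and $F_2=\xi_1\xi_{r-1}^H$. For $1\le s\le n$,

- $F_1$ is fixed exactly when $(r-1)/2\le s\le(n+r-5)/2$;
- $F_2$ is fixed exactly when $(n+r-1)/2\le s\le n+(r-5)/2$.

Both ranges contain integers, and the first precedes the second. Furthermore,
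$$tF_1+\mathcal H(aF_1+bF_2)=(t+a+\bar b/c)F_1+(b+\bar a/c)F_2 .$$
So (3.2) gives $E_{\ell n}=a_\ell F_1+b_\ell F_2$, where
$$a_0=b_0=0,\qquad a_\ell=-t-\bar b_{\ell-1}/c,\qquad b_\ell=-\bar a_\ell/c.$$
In the graph of $A$, the entries $F_1$ and $F_2$ close cycles of lengths $n-r+1$ and $r-1$, whose other edges have weight one. Therefore $\dot p_{\ell n}=-a_\ell\lambda^{r-1}-b_\ell\lambda^{n-r+1}$, and solving the recurrence completes the proof. ∎

In this example the generators have size about $1/c$. To first order, an error of norm $\eta$ in $f$ becomes a coefficient error of at least $\eta c^{-2\ell}$ after $\ell n$ steps. Wilkinson's shift stalls on this polynomial, so the example is special. We now use it to treat almost all polynomials.

**Theorem 3.6.** *Let $n\ge11$. For almost every pair $(p,c)$, if the roots of $p+c$ are repeated as a cycle in any fixed order, then*
$$\limsup_{\ell\to\infty}\|\dot p_{\ell n}\|^{1/\ell}>1$$
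*for all $y$ outside a proper real subspace of $\mathbb C^n$.*

*Proof.* Use the parameters $\theta=(\rho_1,\dots,\rho_n,p_0)$, with $c=\pi_n(0)-p_0$ and $p=\pi_n-c$, on the set $\Theta=\{p_0c\neq0\}$. Let $\mathcal O$ be the ring of real rational functions of $\operatorname{Re}\theta,\operatorname{Im}\theta$ whose denominators do not vanish on $\Theta$. It is a unique factorization domain. The real matrices of $\mathcal H$, $\Pi_s$ and $\mathcal M$ have entries in $\mathcal O$.

Identify $\mathbb C^2$ with $\mathbb R^4$, and put $\mathcal B(t_4,t_5)=(t_4\xi_4+t_5\xi_5)g^H$. By (3.2), the coefficients of $\lambda^3$ and $\lambda^4$ in $\dot p_{(\ell+1)n}-\dot p_{\ell n}$ are $\mathcal C\mathcal M^\ell D_0$, for a matrix $\mathcal C$ over $\mathcal O$. Consider the $4\times4$ matrix
$$\mathcal T(\mu)=\mathcal C(\mu I-\mathcal M)^{-1}\mathcal B .$$
By the Schur complement formula, $\chi(\mu)\det\mathcal T(\mu)\in\mathcal O[\mu]$, where $\chi$ is the characteristic polynomial of $\mathcal M$. Cancel common factors over the fraction field of $\mathcal O$ to obtain
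$$\det\mathcal T=a/d,\qquad\chi=de,$$
with $d,e$ monic and $a,d$ coprime. By Gauss's lemma, $a,d,e\in\mathcal O[\mu]$.

Let $\nu_d$ and $\nu_e$ count the roots of $d$ and $e$ of modulus greater than one. Both are lower semicontinuous on $\Theta$. At $\theta_*=(0,\dots,0,-\frac12)$, Theorem 3.5 gives $\mathcal T=I_4/(\mu-4)$. Hence $\nu_d(\theta_*)\ge4$.

Split $\{\theta\in\Theta:\pi_n(0)p_1\ne0\}$ into $\Theta_-$, where $|p_0|<1$, and $\Theta_+$, where $|p_0|\ge1$. Both sets are connected, since removing a complex hypersurface does not disconnect a domain. By Theorem 3.4, $\nu_d+\nu_e$ equals $2n-1$ on $\Theta_-$ and $2n-3$ on $\Theta_+$. Semicontinuity then forces both counts to be constant on each set.

Since $\theta_*$ is in the closure of $\Theta_-$, we have $\nu_d\ge4$ on $\Theta_-$. The points of $\Theta_+$ with $|p_0|=1$ also lie in that closure, so $\nu_e|_{\Theta_+}\le\nu_e|_{\Theta_-}$. Therefore $\nu_d\ge2$ on $\Theta_+$.

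The resultant of $a$ and $d$ is a nonzero element of $\mathcal O$. Thus, for almost every $\theta$, the matrix $\mathcal T$ has a pole outside the closed unit disk, and
$$\limsup\|\mathcal C\mathcal M^\ell\mathcal B\|^{1/\ell}>1.$$
The vectors $y$ for which the conclusion fails form a real subspace, and we have shown that it is proper. Finally, the polynomial map $\theta\mapsto(p,c)$ sends null sets to null sets. ∎

## 4. A Stable Fast Algorithm

The negative eigenvalues of $\mathcal H$ come from singular values below one. We therefore work with triangular factors that have none.

A *triple* $(N,X,Y)$, with $X,Y\in\mathbb C^{n\times k}$, is *triangular* if $N$ is lower triangular and $T=N+XY^H$ is upper triangular. Only $X$, $Y$ and the diagonal of $N$ need to be stored. The triple is *exact* if
$$T^HT=I+YY^H,\qquad N=T^{-H},\qquad X=T^{-H}Y.$$

For any triple put $W=[N,X]$ and
$$\Gamma=\|W\|_F^2-n-\log|\det T|^2+\log\det(I+Y^HY).$$
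For fixed $X,Y$, this is $\Phi(T,XY^H)$ up to a constant. Let
$$J=\begin{bmatrix}I\\Y^H\end{bmatrix}(I+YY^H)^{-1/2},\qquad P=JJ^H,\qquad\varphi(t)=(t^2-1-2\log t)^{1/2}.$$
Since $J^HJ=I$ and $WJ=T(I+YY^H)^{-1/2}$, we have
$$\Gamma=\|W(I-P)\|_F^2+\sum_{i=1}^n\varphi\big(\tau_i(WP)\big)^2,\tag{4.1}$$
where $\tau_i(\cdot)$ denotes singular values. So $\Gamma\ge0$, and exact triples attain the minimum $\Gamma=0$.

**Lemma 4.1.** *Suppose $\sqrt\Gamma\le1/4$. Then $\|W\|_2\le2$. If $\|\delta W\|_F\le\eta$ and $\|\delta Y(I+Y^HY)^{-1/2}\|_F\le\eta$, with $\eta\le1/16$, then the perturbed triple satisfies $\sqrt{\Gamma'}\le\sqrt\Gamma+16\eta$.*

*Proof.* We have $\varphi(t)\ge|t-1|$. By (4.1), $\tau_i(WP)\in[3/4,5/4]$ and $\|W\|_2\le2$. The same inequality gives $|\varphi'(t)|\le1+1/t$ for $t\neq1$, so $\varphi$ is 3-Lipschitz on $[1/2,\infty)$.

The matrix $\begin{bmatrix}-Y\\I\end{bmatrix}(I+Y^HY)^{-1/2}$ is an orthonormal basis of $\ker P$, and it lies within Frobenius distance $\eta$ of a basis of $\ker P'$. Hence $\|P-P'\|_F\le\sqrt2\,\eta$. So $WP$ and $W(I-P)$ each change by at most $4\eta$. By Mirsky's inequality, the vector of singular values of $WP$ changes by at most $4\eta$. Now apply the triangle inequality to (4.1). ∎

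Core-chasing QR and QZ steps, on Hessenberg or CMV patterns [2, 16], modify a triangular factor only by an *exchange* $TG=G'T'$. Here $G$ and $G'$ are rotations in a plane $(j,j+1)$, one of them given. A step uses $O(n)$ exchanges.

Below, the subscript $b$ selects the $2\times2$ diagonal block of $N$, or the two corresponding rows of $X$ and $Y$. Single rows are written $x_j,y_j$.

> **Procedure Exchange** ($G$ given)
>
> 1. Compute $Y_b'=G^HY_b$, and then $t=N_bGe_1+X_b(y_j')^H$.
> 2. Find $G'$ such that $(G'^Ht)_2=0$.
> 3. Compute $X_b'=G'^HX_b$ and $N_b'=G'^HN_bG$.
> 4. If $k=1$ and $\|X_b\|\,|y_j'|>1$, reset $x_{j+1}'=-(N_b')_{21}/\overline{y_j'}$.
> 5. Store $X_b'$, $Y_b'$ and the diagonal of $N_b'$.

When $G'$ is given, use the mirror image. Rotate $X_b$ first, determine $G$ from the second row of $G'^HT_b$, and in step 4 correct $y_j'$ if $|x'_{j+1}|\,\|Y_b\|>1$.

We assume standard floating point arithmetic with unit roundoff $u$, without overflow or underflow. Computed rotations are within $O(u)$ of exactly unitary ones, to which the symbols $G,G'$ refer. All implied constants are absolute. Put $\kappa=1$ if $k=1$, and $\kappa=k(1+\|Y\|_2)$ otherwise.

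**Lemma 4.2.** *For a triangular triple with $\|W\|_2\le2$, the computed triangular triple satisfies*
$$N^++\Delta=G'^HNG+\delta N,\qquad X^+=G'^HX+\delta X,\qquad Y^+=G^HY+\delta Y,$$
*where $\Delta$ is strictly upper triangular and*
$$\|\delta N\|_F=O(\kappa u),\qquad\|\delta X\|_F=O(u),\qquad\|\delta Y\|_F=O(u)\|Y\|_2.$$

*Proof.* By symmetry, suppose $G$ is given. Let $\Delta$ consist of the $(j,j+1)$ entry of $G'^HNG$, which is its only entry above the diagonal. The rotations give
$$\|\delta X\|_F=O(u)\|X_b\|_2,\qquad\|\delta Y\|_F=O(u)\|Y_b\|_2.\tag{4.2}$$
The diagonal of $\delta N$ is $O(\kappa u)$. Outside the $2\times2$ block, the only nonzero parts of $\delta N$ are $-\delta X_bY_{1:j-1}^H$ and $-X_{j+2:n}\delta Y_b^H$. By the choice of $G'$,
$$(G'^HN_bG)_{21}+(G'^HX_b)_2\,(y_j^+)^H=O(\kappa u)+O(ku)\|X_b\|_2\|y_j^+\|.\tag{4.3}$$
These estimates prove the lemma for $k>1$.

Let $k=1$. The matrices $X_bY_{1:j-1}^H$ and $X_{j+2:n}Y_b^H$ are rank–one submatrices of $-N$. Hence
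$$\|X_b\|\|Y_{1:j-1}\|\le2,\qquad\|X_{j+2:n}\|\|Y_b\|\le2,$$
and (4.2) bounds $\delta N$ outside the block by $O(u)$.

If step 4 is skipped, (4.3) gives $\delta N_{j+1,j}=O(u)$. If it is executed, this bound holds by construction. In that case, dividing (4.3) by $|y_j^+|$ shows that (4.2) still holds for the corrected $x_{j+1}^+$. ∎

**Theorem 4.3.** *There is an absolute constant $c_0>0$ with the following property. Apply any $m$ exchanges to a triangular triple with $\sqrt{\Gamma}+m\kappa u\le c_0$. The computed result is*
$$\big(Z'^H(N+\delta N)Z,\ Z'^H(X+\delta X),\ Z^H(Y+\delta Y)\big),$$
*where $Z,Z'$ are the products of the rotations and*
$$\|\delta N\|_F=O\big(\sqrt{m\Gamma}+m^{3/2}\kappa u\big),\quad\|\delta X\|_F=O(mu),\quad\|\delta Y\|_F=O(mu)\|Y\|_2 .$$

*Proof.* Exact rotations preserve $\Gamma$. Adding a strictly upper triangular $\Delta$ to the first member of a triangular triple increases $\Gamma$ by exactly $\|\Delta\|_F^2$. By Lemmas 4.1 and 4.2, the $i$th exchange therefore satisfies
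$$\Gamma_i+\|\Delta_i\|_F^2\le\big(\sqrt{\Gamma_{i-1}}+O(\kappa u)\big)^2.$$
It follows that
$$\beta_i=\Big(\Gamma_i+\sum_{l\le i}\|\Delta_l\|_F^2\Big)^{1/2}\quad\text{satisfies}\quad\beta_i\le\beta_{i-1}+O(\kappa u).$$
For small $c_0$ this keeps $\sqrt{\Gamma_i}\le1/4$, while $\|Y\|_2$ at most doubles. So the induction is justified. By Cauchy–Schwarz, $\sum\|\Delta_i\|_F\le\sqrt m\,\beta_m$. Transforming all local errors back by the accumulated rotations gives the bounds. ∎

We now split the companion matrix. We have $A=KU$, where $K=I-e_1f^H$ is upper triangular with first row $(-p_0,a^H)$. Put
$$y_1=K^He_1=\begin{bmatrix}-\bar p_0\\a\end{bmatrix},\qquad y_2=K^{-H}e_1=-\frac1{\bar p_0}\begin{bmatrix}1\\-a\end{bmatrix}.$$
Then $1+\|y_1\|^2=\|p\|^2$ and $K^H(I+y_2y_2^H)K=I+y_1y_1^H$. Let $T_2$ be the Cholesky factor of $I+y_2y_2^H$, and let $T_1=T_2K$. Then
$$A=T_2^{-1}T_1U,$$
and $T_1$ is the Cholesky factor of $I+y_1y_1^H$ with its first row multiplied by $-p_0/|p_0|$.

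Both factors have exact triples $(N_i,x_i,y_i)$ with $k=1$, so again four vectors are stored. For a vector $y$, put $\omega_j=(1+\sum_{l\le j}|y(l)|^2)^{1/2}$. The triple of the Cholesky factor of $I+yy^H$ is given by
$$N_{jj}=\omega_{j-1}/\omega_j,\qquad x(j)=y(j)/(\omega_{j-1}\omega_j).$$
These quantities are computed with relative errors $O(nu)$. Thus initially $\|\delta W_i\|_F$ and $\sqrt{\Gamma}$ are $O(n^{3/2}u)$.

The CMV matrix $U$ is stored as a product of $n-1$ unitary $2\times2$ transformations. Each turnover or fusion on this product has backward error $O(u)$; see the proof of [1, Theorem 5.1]. The same is true of neglecting a sine of size $O(u)$.

**Theorem 4.4.** *Let $p_0\ne0$. Apply core-chasing steps with arbitrary shifts to the pencil $T_1U-\lambda T_2$, using Procedure Exchange and deflating sines of size $O(u)$. Let $m\ge n^2$ bound the number of exchanges, turnovers, fusions and deflations. If $nm^{3/2}u$ is below a suitable absolute constant, the eigenvalues of the resulting pencil are the roots of a monic polynomial $\tilde p$ with*
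$$\|\tilde p-p\|=O\big((nm)^{3/2}u\big)\,\|p\| .$$

*Proof.* Put $\epsilon=m^{3/2}u$, and measure error terms in the Frobenius norm. By Theorem 4.3, the resulting pencil is unitarily equivalent to $\tilde T_1\tilde U-\lambda\tilde T_2$. Here $\tilde U-U$ and $\tilde W_i-W_i$ are $O(\epsilon)$, and $\|\tilde y_i-y_i\|=O(\epsilon)\|y_i\|$.

With $\omega=(1+\|y\|^2)^{1/2}$, we have
$$(I+yy^H)^{-1/2}=I-\frac{yy^H}{\omega(1+\omega)}.$$
Hence this matrix and $J$ change by $O(\epsilon)$ under such a relative perturbation of $y$. Since $T_2^{-1}=(I+y_2y_2^H)^{-1/2}(W_2J_2)^{-1}$ and $W_2J_2$ is unitary,
$$\tilde T_2^{-1}=T_2^{-1}+O(\epsilon),\qquad\|T_2^{-1}\|_2\le1.$$

Put $b=T_2^{-1}x_1=Ky_1/\|p\|^2$ and $r^H=y_1^HU=e_1^HA$. Then $\|b-e_1\|\le1/\|p\|$. For some $\delta b=O(\epsilon)$ and $\delta r=O(\epsilon)\|p\|$, we obtain
$$\begin{aligned}\tilde A:=\tilde T_2^{-1}\tilde T_1\tilde U&=T_2^{-1}N_1U+(b+\delta b)(r+\delta r)^H+O(\epsilon)\\&=(I+\delta b\,e_1^H)(A+e_1\delta r^H)+O(\epsilon).\end{aligned}$$
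Let $|\lambda|=1$, and let $L$ be $\lambda I-C$ with its first row divided by $\|p\|$. Factoring out $I+\delta b\,e_1^H$ and undoing the permutation gives
$$\tilde p(\lambda)=(1+O(\epsilon))\,\|p\|\det(L+E),\qquad\|E\|_F=O(\epsilon).$$

We finish with the classical Horner reduction. Let $F$ be upper triangular with $F_{ij}=\lambda^{j-i}$ for $i\le j$. Then $\det F=1$ and
$$LF=\begin{bmatrix}h^H&p(\lambda)/\|p\|\\-I&0\end{bmatrix},\qquad\|h\|\le n,\qquad \frac{|p(\lambda)|}{\|p\|}\le\sqrt{n+1}.$$
The matrix $EF$ has trace norm $O(n\epsilon)$, and its last column has norm $O(\sqrt n\,\epsilon)$. Taking the Schur complement of the perturbed block $-I$ gives
$$\det(L+E)=(1+O(n\epsilon))\big(p(\lambda)/\|p\|+O(n^{3/2}\epsilon)\big).$$
Thus $|\tilde p-p|=O(n^{3/2}\epsilon)\|p\|$ on the unit circle. Parseval's identity completes the proof. ∎

**Remark 4.5.** The splitting also exists for higher rank. Let $A=KQ$ be invertible and unitary plus rank $k$, with $K$ upper triangular and $Q$ unitary. At most $k$ singular values of $K$ lie on each side of one [8, Theorem 3]. Take for $T_2$ the Cholesky factor of $I+((KK^H)^{-1}-I)_+$, where the subscript denotes the positive part, and put $T_1=T_2K$. Both factors then have exact triples with $k$ columns.

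Under its smallness hypothesis, Theorem 4.3 makes the exchanges normwise backward stable for each factor. An exchange costs $O(k)$ flops and generates one rotation, whereas the methods of [3, 5] use about $2k$ turnovers at each position. For $k>1$, however, our bound on $A$ depends on $\|A^{-1}\|$, and theirs does not.

## 5. Conclusion and Future Work

Reading the upper part of a CMV–like iterate from generators is an exact descent step for $\Phi$. The singular value of the companion matrix below one makes the exact data a saddle point, and admissible cycles of shifts amplify errors exponentially. With two triangular factors whose singular values are at least one, the same descent controls the errors.

We have reported no numerical experiments, and Theorem 4.4 does not address the convergence of any shift strategy. Two questions remain open. The first is how much amplification occurs in a convergent run of the original algorithm with deflations; Theorem 3.5 suggests a power of $\|A^{-1}\|$. The second is whether the correction in step 4 has an $O(k)$ analogue for $k>1$.
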